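# The Minimax Regret of Jointly Differentially Private High-dimensional Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear contextual bandits with an $s$-sparse parameter in $\mathbb R^d$ under $(\varepsilon,\delta)$-joint differential privacy. Under a margin condition, the price of privacy is an additive term that does not depend on the horizon $T$. For $d\ge s^2$ and a moment form of that condition, we determine the minimax regret up to constants. Capped at $T$, it is $s\log(dT)+s\log(d)/\varepsilon$ when $\delta=0$, and $s\log(dT)+(s+\sqrt s\log(1/\delta))/\varepsilon$ when $d^{-O(1)}\le\delta\le\varepsilon^2/2$. For intermediate $\delta$ the bounds match within a factor $O(\sqrt{\log s})$. Without a margin condition the first term becomes $\sqrt{sT\log d}$, and the privacy term is the same up to a power of $\log(e/\varepsilon)$. No minimum signal strength is assumed.

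## 1 Introduction

In a sparse linear contextual bandit, each arriving user presents one feature vector per arm. The learner chooses an arm and observes a reward whose mean is linear in that arm's features. Only $s$ of the $d$ features matter, and the learner does not know which ones. Performance is measured by regret against the best arm for each user.

Both features and rewards can be sensitive. A hospital that assigns therapies from genetic profiles, for instance, uses the outcomes of earlier patients to treat later ones, so later prescriptions can leak earlier records. Joint differential privacy (JDP) [KPRU14, SS18] limits this leak. A user's arm may depend freely on her own features, but the arms of all other users must be differentially private [DMNS06] with respect to her record.

Shukla [Shu24] proposed a JDP algorithm for this problem. Its stated regret is $O(s^{3/2}\log^3T/\varepsilon)$ under a margin condition and $O(s^{3/2}\sqrt T\log^2T/\varepsilon)$ without one. In both bounds $1/\varepsilon$ multiplies a growing function of $T$. We ask how much regret privacy actually forces, as a function of $s,d,T,\varepsilon$ and $\delta$.

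### 1.1 Our Contributions

Put $D=\log d$ and $L=\log(1/\delta)$, with $L=\infty$ if $\delta=0$. Define
$$
\Pi=s+\min\{\sqrt s\,L,\ \sqrt{sLD},\ sD\},\qquad
\bar\Pi=s+\min\Big\{\sqrt s\,L,\ \sqrt{sLD\log(e+sD/L)},\ sD\Big\}.
$$
Both equal $s+\sqrt sL$ when $\delta\ge1/d$, and both equal $s+sD$ when $\delta\le d^{-s}$. They have the same order whenever $\delta\ge d^{-O(1)}$. In the regime $d\ge T$, this covers every $\delta$ that is polynomially small in $T$. In all cases $\Pi\le\bar\Pi\le\Pi\sqrt{\log(e+s)}$.

We give a JDP algorithm, SteeredIHT (Theorem 1), which does not need to know $T$. Theorems 2–4 prove the following bounds, up to constants and the trivial cap $T$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Margin condition, moment form | $s\log(dT)+\bar\Pi/\varepsilon$ | $s\log(dT)+\Pi/\varepsilon$ |
| Margin condition, plain form | $s\log(dT)\log T+\bar\Pi/\varepsilon$ | $s\log(dT)+\Pi/\varepsilon$ |
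| No margin condition | $\sqrt{sT\log d}+(\bar\Pi/\varepsilon)\log^3(e/\varepsilon)$ | $\sqrt{sT\log d}+\Pi/\varepsilon$ |

The two forms of the margin condition are equivalent under the boundedness assumption of [Shu24].

The algorithm behind the table takes exponential time. For $\delta>0$, a polynomial-time variant replaces $\bar\Pi$ by
$$\Pi_{\rm fast}=s\sqrt{L\,\log\min\{d,s/\delta\}},$$
which is also bounded independently of $d$. We leave open the remaining logarithmic gaps, and whether $\Pi$ is attainable in polynomial time.

Neither side of the table follows from minimax rates for private regression. Summing such rates over time gives $s\log d\log T$ under the margin condition. To get $s\log(dT)$, we show that discovering a coordinate costs $O(\log d)$ in total, whatever its size. In the other direction, a JDP algorithm need not compute any private estimate of the parameter, so our lower bounds argue directly about the arms played.

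### 1.2 Related Work

Without privacy, sparse contextual bandits have been studied in [BB20, OIZ21, AAP22]. In a model with one parameter per arm, Liu and Song [LS25] identify the rate $s(\log d+\log T)$ within a factor $\log s$. In low dimensions, JDP linear bandits go back to [SS18]. Additive privacy costs that are polynomial in $d$ are obtained in [CLRS25, Zho26].

The closest work is FLIPHAT, by Chakraborty, Roy and Basu [CRB24], which has the best previous guarantees that we know of. It runs the noisy iterative hard thresholding of [CWZ21] on disjoint episodes and requires $\delta>0$. It is analysed with and without a margin condition. In the latter case its regret is $\tilde O(s\sqrt{T\log d}+s^{3/2}\log(d)/\varepsilon)$. Even our polynomial-time variant saves a factor $\sqrt s$ in both terms.

That paper also states privacy lower bounds of $s\log^{3/2}(d/s)/\varepsilon$ for $\delta=0$ and $\sqrt{sL}\log(d/s)/\varepsilon$ for $\delta>0$. For small $\varepsilon$, large $d$ and suitable $T$, these exceed the upper bound of Theorem 3. They therefore do not apply to the class considered here.

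For offline sparse regression, the corrected version of [CWZ21] places the privacy error between $\min\{s\log(ed/s),\log(\varepsilon/\delta)\}/(n\varepsilon)$ and roughly $sD\sqrt L/(n\varepsilon)$. Gu and Cai [GC26] study exact support recovery under a minimum signal condition. They find three regimes in $\delta$ by exchanging a variable number of coordinates, and the three regimes of $\Pi$ arise from the same kind of comparison. Luu [Luu26] shows that bandit lower bounds for ordinary differential privacy can fail under JDP. His lower bounds omit the pulls of the users whose data change, and so do ours.

Our algorithm draws on several known ideas:

- hard thresholding at an enlarged sparsity level [JTK14];
- using each episode's data only once [CRB24];
- measuring coordinates against the $(m+1)$-th largest one [DR19];
- scoring candidates by clipped one-dimensional projections [KSU20];
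- repeatedly repairing a shrinking set of bad coordinates [SU16, GKM21];
- private selection when few candidates are nearly optimal [CHS14, BDRS18].

The main new step is to move a separate cutoff for each coordinate, privately, away from that coordinate's empirical gradient. This creates the stability that private support selection [TS13, GC26] obtains from a minimum signal condition.

## 2 Model and Preliminaries

**Notation.** We write $\|v\|$ for the Euclidean norm, $v_J$ for the restriction of $v$ to $J$, and $|v|_{(i)}$ for the $i$-th largest absolute entry of $v$. Let $\|v\|_{(k)}=\max_{|J|=k}\|v_J\|$. The map $H_m$ keeps the $m$ entries of largest magnitude, and $[x]_B$ is $x$ clipped to $[-B,B]$. For $A\subseteq[d]$ and $h\ge0$, define
$$
\mathcal T_{A,h}(v)_j=\begin{cases}v_j,&j\in A,\\ \operatorname{sign}(v_j)(|v_j|-h)_+,&j\notin A.\end{cases}
$$

User $t$ has a record $(\mathcal X_t,r_t)$. It consists of contexts $\mathcal X_t=(X_{t,a})_{a\in[K]}$ in $[-1,1]^d$ and rewards $r_{t,a}=\langle X_{t,a},\theta\rangle+\eta_{t,a}$. Records are i.i.d. The learner sees $\mathcal X_t$, plays $a_t$, and observes only $r_{t,a_t}$. The parameter has $\|\theta\|\le1$, and its support $S$ has size at most $s$. For $T\ge2$, the regret is
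$$R_T=\sum_{t\le T}\mathbb E\max_a\langle X_{t,a}-X_{t,a_t},\theta\rangle .$$

### 2.1 Model Assumptions

The learner knows $s$ and two constants $\kappa\ge1$ and $\lambda\in(0,1]$. Put $\mu=\lambda^2/(32\kappa^4)$, and let $m$ be the smallest power of two with $m\ge65s/\mu^2$. Thus $m=O(s)$. We assume $d\ge3m$.

**Assumption 1 (Light Tails).** For each arm, $\mathbb E[\eta_a\mid\mathcal X]=0$ and $\mathbb E[e^{\eta_a^2/\kappa^2}\mid\mathcal X]\le2$. For each $3m$-sparse unit vector $v$, the variable $W_v=\max_a|\langle X_a,v\rangle|$ satisfies $\mathbb Ee^{W_v^2/\kappa^2}\le2$.

**Assumption 2 (Sparse Positive Definiteness).** Let $a(\vartheta)$ maximize $\langle X_a,\vartheta\rangle$, with ties broken uniformly at random. For every $\vartheta$ and every $3m$-sparse unit vector $v$, we have $\mathbb E\langle X_{a(\vartheta)},v\rangle^2\ge\lambda$.

After rescaling, the tail and anti-concentration conditions of [CRB24] imply both assumptions. In [Shu24], bounded noise and bounded norms on $O(s)$ coordinates give Assumption 1. Relaxed symmetry, balanced covariates and sparse positive definiteness give Assumption 2, by the Gram matrix comparison of [OIZ21]. We normalize coordinates, as [CRB24] does, because a norm bound on $s$ coordinates and an eigenvalue lower bound cannot both be independent of $s$.

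Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$, $\lambda$ and the margin constant $C_0$ of Section 5.2. The number of arms enters only through these three quantities.

### 2.2 Privacy Preliminaries

We take $0<\varepsilon\le1$ and $0\le\delta\le1/2$. Two inputs are neighbors if they differ in one record. A mechanism is $(\varepsilon,\delta)$-DP if its output laws on neighbors satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$. The sensitivity of a statistic is its largest change between neighbors.

**Definition 1 (Joint Differential Privacy).** A bandit algorithm is $(\varepsilon,\delta)$-JDP if, for every $t$ and all streams that differ only in record $t$, the laws of $a_{-t}=(a_i)_{i\ne t}$ satisfy this inequality.

As in [CRB24], a record contains the rewards of all arms. Privacy must hold for arbitrary streams, whether or not they follow the model.

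**Proposition 1 (Standard Mechanisms [MT07, DR14]).** Privacy parameters add under adaptive composition and are preserved by post-processing. Moreover:

1. Adding Laplace noise of scale $\sigma/\varepsilon$ to a scalar of sensitivity $\sigma$ is $(\varepsilon,0)$-DP.
2. Adding Gaussian noise of standard deviation $\sigma\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each entry of a vector of Euclidean sensitivity $\sigma$ is $(\varepsilon,\delta)$-DP.
3. Let $Q$ be a score of sensitivity $\sigma$ and $\pi$ a base probability measure. The *exponential mechanism* samples with density proportional to $e^{-\varepsilon Q/(2\sigma)}$ with respect to $\pi$. It is $(\varepsilon,0)$-DP. If $\pi(Q\le q)\ge e^{-\Lambda}$, then with probability at least $1-e^{-x}$ its output has score at most $q+2\sigma(\Lambda+x)/\varepsilon$.

## 3 SteeredIHT

The algorithm plays greedily in episodes of slowly growing length and takes one private gradient step after each episode. Coordinates already in use are updated without shrinkage. Any other coordinate enters only if its gradient passes a threshold.

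The gradient is released by SparseRelease (Section 3.1) or by FastRelease (Section 3.2). Set $P=\bar\Pi$ in the first case and $P=\Pi_{\rm fast}$ in the second. Define
$$
n_0=\lceil sD+P/\varepsilon\rceil,\quad \beta=1+\tfrac\mu8,\quad n_\ell=\lceil\beta^\ell n_0\rceil,\quad u_\ell=1+2\ell\log\beta,\quad \alpha=\tfrac{\lambda}{8\kappa^4},\quad \tau_n=C_\tau\sqrt{D/n}.
$$
The constant $C_\tau$, and the constant $C_\gamma$ below, are sufficiently large in terms of $\kappa$ and $\lambda$.

**Algorithm 1 (SteeredIHT).** Start from $\hat\theta_0=0$. For $\ell=0,1,\dots$, put $n=n_\ell$, $u=u_\ell$ and $B=3\kappa\sqrt u$, and do the following.

1. Play $a(\hat\theta_\ell)$ for $n$ rounds. Call the chosen contexts $x_i$ and the observed rewards $y_i$.
2. Form $z_i=x_i\,[y_i-\langle x_i,\hat\theta_\ell\rangle]_B/B\in[-1,1]^d$.
3. Run the release routine on $z_1,\dots,z_n$ with $A=\operatorname{supp}\hat\theta_\ell$, offset $\tau=2\tau_n/B$ and confidence parameter $u$. Let $\hat w$ be $B$ times its output.
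4. Let $\hat\theta_{\ell+1}$ be the projection of $H_m(\hat\theta_\ell+\alpha\hat w)$ onto the unit ball.

### 3.1 SparseRelease

Let $\bar z$ be the mean of the $z_i$. The goal is to approximate $\mathcal T_{A,h}(\bar z)$ for some $h$ close to $|\bar z|_{(m+1)}+\tau$.

For $k\in\mathcal K=\{1,2,4,\dots,m\}$, put
$$
l_k=\log\frac{em}k,\qquad B_k=\min\{\sqrt k,\kappa\sqrt{ul_k}\},\qquad \varepsilon_k=\frac\varepsilon{28}\Big(\frac km\Big)^{1/4},
$$
$$
\omega_k=\kappa\Big(\frac{2e^{-u}k}m+\frac{k\log(5d)+ul_k}n\Big),\qquad
\gamma_k=\frac1{\sqrt k}\Big(4\omega_k+\frac{32B_kk\,u\,l_k}{n\varepsilon_k}\Big).
$$
Also put
$$
\gamma=\frac{C_\gamma}{\sqrt m}\Big(e^{-u}+\frac{u^{3/2}n_0}n\Big),\qquad \Gamma_{2m}=2\gamma,\qquad \Gamma_k=\Gamma_{2k}-\gamma_k .
$$

Let $\mathcal V_k$ be a union of $\frac12$-nets of the unit spheres of all $k$-dimensional coordinate subspaces, with $|\mathcal V_k|\le(5d)^k$. For a nonempty set $\mathcal C\subseteq\mathbb R^d$, define the score
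$$
Q_k(\mathcal C)=\inf_{y\in\mathcal C}\ \max_{v\in\mathcal V_k}\Big|\frac1n\sum_i[\langle z_i,v\rangle]_{B_k}-\langle y,v\rangle\Big| .
$$
For fixed $\mathcal C$, this score has sensitivity at most $2B_k/n$.

We also use the following selection rule. **GapSelect** takes finitely many candidates with scores $Q(J)$ of sensitivity $\sigma$, an integer $N\ge1$ smaller than the number of candidates, and a budget $(\varepsilon',\delta)$ with $\delta>0$. Let $Q^\circ$ be the $(N+1)$-th smallest score. The rule samples a candidate, or a failure symbol $\perp$, in proportion to the weights
$$
\mathsf w(J)=\exp\Big(\frac{\varepsilon'(Q^\circ-Q(J))_+}{4\sigma}\Big)-1,\qquad \mathsf w(\perp)=N/\delta .
$$

**Algorithm 2 (SparseRelease).**

1. *Threshold.* Let $h=\big(|\bar z|_{(m+1)}+\tau+\gamma+\mathrm{Lap}(8/(n\varepsilon))\big)_+$. For $b\in\{0,1\}^d$, define cutoffs $c_j(b)=h+2\gamma+4\gamma b_j$.

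2. *Steering.* Start from $b^{(2m)}=0$. For $k=m,m/2,\dots,1$, draw $b^{(k)}$ by the exponential mechanism with budget $\varepsilon_k$. The base measure flips each bit of $b^{(2k)}$ independently with probability $k/(2m)$. The score of $b$ is $Q_k(\mathcal C_k(b))$, where
$$\mathcal C_k(b)=\{y:\ \big||y_j|-c_j(b)\big|\ge\Gamma_{2k}\text{ for all }j\}.$$
Fix $c_j=c_j(b^{(1)})$.

3. *Support.* Give each $J\subseteq[d]$ the score $Q_{k_*}(\mathcal C(J))$, where
$$\mathcal C(J)=\{y:\ |y_j|\ge c_j\text{ for }j\in J,\ \ |y_j|\le c_j\text{ for }j\notin J\}.$$
Select $J$ according to which term attains the minimum in $\bar\Pi$.
   - If $sD$ does, take $k_*=m$. Use the exponential mechanism with budget $\varepsilon/4$ and the uniform base measure on sets of size at most $m$.
   - Otherwise, take $k_*=1$ if $\sqrt sL$ does. If neither does, then $D<L<sD$, and we take the power of two $k_*\in[L/D,2L/D)$. In these two cases use GapSelect with budget $(\varepsilon/4,\delta)$ and $N=\sum_{i<k_*}\binom di$.

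   If the result is $\perp$ or has more than $2m$ elements, set $J=\emptyset$.

4. *Values.* Let $F=A\cup J$. Draw $\hat y\in\mathbb R^F$ by the exponential mechanism with budget $\varepsilon/4$ and score $Q_m(\{y:y_F=\hat y\})$. The base measure is uniform on the centered ball of radius $\varrho=4(B_m+\omega_m)+1$. Extend $\hat y$ by zeros and return $\mathcal T_{A,h}(\hat y)$.

Steering has no privacy cost of order $\log d$ because at most $m$ of its $d$ bits matter. The mechanism does not need to reveal which bits these are.

### 3.2 FastRelease

This routine is the familiar noise-and-threshold method for sparse histograms (see, e.g., [Rog23]). It runs in polynomial time and requires $\delta>0$.

Let $w=\mathcal T_{A,h}(\bar z)$ with $h=|\bar z|_{(m+1)}+\tau$, and let $\sigma_0=4\sqrt{6m\log(2.5/\delta)}/(n\varepsilon)$.

- If $d\ge s/\delta$, add $\mathcal N(0,\sigma_0^2)$ noise to the nonzero entries of $w$. Then erase entries of magnitude at most $\sigma_0\sqrt{2\log(32m/\delta)}$.
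- If $d<s/\delta$, add such noise to all entries. Then erase entries of magnitude at most $\sigma_0\sqrt{2(\log(2d)+u)}$.

## 4 Privacy Guarantees

We first treat a single release and then the whole algorithm.

**Lemma 1 (Privacy of the Release Routines).** For fixed $A,\tau,u$ with $|A|\le m$, both routines are $(\varepsilon,\delta)$-DP in $(z_1,\dots,z_n)$.

*Proof.* Consider GapSelect with $\varepsilon'\le1$, and put $x=e^{\varepsilon'/2}$. The quantity $(Q^\circ-Q(J))_+$ has sensitivity at most $2\sigma$ and is positive for at most $N$ candidates. With primes denoting a neighboring input,
$$\mathsf w(J)\le x\,\mathsf w'(J)+(x-1)\mathbf 1\{\mathsf w(J)>0\}.$$
Hence $\mathsf w(E)\le x\,\mathsf w'(E)+(x-1)N$ for every set $E$ of outputs. Exchanging the two inputs shows that the total weights satisfy
$$Z'\le x(Z-N/\delta)+(x-1)N+N/\delta\le xZ .$$
Since $Z\ge N/\delta$, we get $\mathbb P(E)\le x^2\mathbb P'(E)+(x-1)\delta$. So GapSelect is $(\varepsilon',\delta)$-DP.

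In Algorithm 2, the statistic $|\bar z|_{(m+1)}$ has sensitivity at most $2/n$, and $\sum_k\varepsilon_k\le\varepsilon/4$. All sets $\mathcal C$ and all base measures depend on the data only through earlier private outputs. Each of the four steps therefore spends at most $\varepsilon/4$, and only step 3 spends $\delta$.

In FastRelease, the vectors $w,w'$ of two neighbors differ by at most $4/n$ in each entry. The union $U$ of their supports has size at most $3m$. Adding the noise on all of $[d]$, or on all of $U$, therefore gives output laws that are $(\varepsilon,\delta/2)$-close. This settles the second case.

In the first case, compare the routine with the version that adds noise on all of $U$. On either input the two differ only if one of at most $2m$ pure-noise entries survives. This has probability at most $\delta/8$. The total additive loss is at most $\delta/2+(1+e)\delta/8\le\delta$. ∎

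**Theorem 1 (Privacy of Algorithm 1).** The sequence $(\hat\theta_\ell)$ is $(\varepsilon,\delta)$-DP, and the arms are $(\varepsilon,\delta)$-JDP.

*Proof.* Change a record in episode $\ell$. Condition on the earlier episodes and on the tie-breaking coins, whose laws are unchanged. The other users in episode $\ell$ receive the same arms, and only one $z_i$ changes. By Lemma 1, $\hat\theta_{\ell+1}$ is $(\varepsilon,\delta)$-DP. All later estimates and arms are obtained from it by post-processing with unchanged records. ∎

## 5 Regret Guarantee

We first bound the error of a release and derive a recursion for the estimation error. We then convert the recursion into regret, with and without the margin condition.

### 5.1 Utility Guarantees

In Lemmas 2 and 3, suppose that $n\ge n_0$, $u\ge1$, $\tau\ge0$ and $|A|\le m$. Suppose also that the $z_i$ are i.i.d. with $\mathbb Ee^{\langle z_i,v\rangle^2/\kappa^2}\le2$ for all $m$-sparse unit vectors $v$. Given the past, this holds in every episode, because $|\langle z_i,v\rangle|\le|\langle x_i,v\rangle|$.

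Write $\operatorname{dist}_k(\mathcal C)=\inf_{y\in\mathcal C}\|y-\bar z\|_{(k)}$.

**Lemma 2 (Scores Approximate Distances).** With probability at least $1-2e^{-u}$, for all $k\in\mathcal K$ and all nonempty $\mathcal C$,
$$
\tfrac12\operatorname{dist}_k(\mathcal C)-\omega_k\le Q_k(\mathcal C)\le\operatorname{dist}_k(\mathcal C)+\omega_k. \tag{1}
$$

*Proof.* Fix $v\in\mathcal V_k$ and let $Y_i=(|\langle z_i,v\rangle|-B_k)_+/\kappa$. If $B_k=\sqrt k$, then $Y_i=0$. Otherwise,
$$\mathbb P(Y_i>y)\le2e^{-(\sqrt{ul_k}+y)^2}\le2e^{-ul_k}e^{-2y},$$
so $\mathbb Ee^{Y_i}\le1+2e^{-ul_k}$. Since $u,l_k\ge1$, we have $e^{-ul_k}\le e^{-u}k/m$.

By Markov's inequality for $e^{\sum_iY_i}$, the bound $\frac\kappa n\sum_iY_i\le\omega_k$ fails with probability at most $(5d)^{-k}e^{-u}k/m$. A union bound over $v$ and $k$ costs at most $2e^{-u}$.

Outside this event, every clipped mean is within $\omega_k$ of $\langle\bar z,v\rangle$. The net property $\frac12\|y\|_{(k)}\le\max_{v\in\mathcal V_k}|\langle y,v\rangle|\le\|y\|_{(k)}$ then gives (1). ∎

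**Lemma 3 (Accuracy of the Release).** Let $\xi=C(e^{-u}+u^{3/2}n_0/n)$. For either routine, with probability at least $1-7e^{-u}$ there is an $h$ such that
$$
0\le h-|\bar z|_{(m+1)}-\tau\le\xi/\sqrt m\qquad\text{and}\qquad\|\text{output}-\mathcal T_{A,h}(\bar z)\|\le\xi .
$$

*Proof.* We begin with SparseRelease.

*Choice of $C_\gamma$.* Let $\Lambda=\log(4N/\delta)$ if step 3 uses GapSelect, and $\Lambda=m\log(d+1)$ otherwise. We claim that, for $C_\gamma$ large enough,
$$
\gamma\ge\frac{8u}{n\varepsilon},\qquad \gamma\ge\sum_{k\in\mathcal K}\gamma_k,\qquad \sqrt{k_*}\,\gamma\ge4\omega_{k_*}+\frac{64B_{k_*}(\Lambda+u)}{n\varepsilon}. \tag{2}
$$
Summing over powers of two gives
$$
\sqrt m\sum_k\frac{\omega_k}{\sqrt k}\le C\Big(e^{-u}+\frac{umD}n\Big),\qquad
\sqrt m\sum_k\frac{B_k\sqrt k\,ul_k}{n\varepsilon_k}\le\frac{Cu^{3/2}m}{n\varepsilon}\sum_kl_k^{3/2}\Big(\frac km\Big)^{1/4}.
$$
The last sum is bounded, and $mD+m/\varepsilon\le Cn_0$. This proves the first two inequalities in (2) and handles the term $\omega_{k_*}$ in the third.

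It remains to check that $\sqrt{m/k_*}\,B_{k_*}(\Lambda+u)\le Cu^{3/2}\bar\Pi$.

- If the minimum in $\bar\Pi$ is $sD$, use $B_m\le\kappa\sqrt u$ and $\Lambda\le CsD$.
- If it is $\sqrt sL$, use $B_1=N=1$ and $\Lambda\le3L$.
- In the remaining case, $N\le(d+1)^{k_*-1}$ gives $\Lambda\le CL$. Moreover $m/k_*\le mD/L$ and $B_{k_*}^2\le Cu\log(e+sD/L)$.

This proves (2). From now on, assume (1).

*Threshold.* With probability at least $1-e^{-u}$, the Laplace noise has magnitude at most $\gamma$. Then $0\le h-|\bar z|_{(m+1)}-\tau\le2\gamma$, and the set $R=\{j:|\bar z_j|>h\}$ has at most $m$ elements.

*Steering.* Call $\big||\bar z_j|-c_j(b)\big|$ the *clearance* of $j$ under $b$. A coordinate outside $R$ has clearance at least $2\gamma$ for either value of its bit. If a clearance is below $2\gamma$, flipping the bit raises it above $2\gamma$.

We show by induction that fewer than $k$ coordinates have clearance below $\Gamma_k$ under $b^{(k)}$. This is clear for $k=2m$, since $|R|\le m$.

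Suppose it holds for $2k$. Consider the vectors $b$ that, inside $R$, flip exactly the coordinates of clearance below $\Gamma_{2k}$. Their bits outside $R$ are arbitrary. These vectors have base measure at least
$$\Big(\frac k{2m}\Big)^{2k}\Big(1-\frac k{2m}\Big)^m\ge e^{-3kl_k}.$$
For each of them $\bar z\in\mathcal C_k(b)$, so the score is at most $\omega_k$. By Proposition 1, with probability at least $1-e^{-ul_k}$ the selected vector has score at most $\omega_k+16B_kkul_k/(n\varepsilon_k)$. Then (1) gives
$$\operatorname{dist}_k(\mathcal C_k(b^{(k)}))\le\sqrt k\,\gamma_k .$$
If $k$ clearances were below $\Gamma_k=\Gamma_{2k}-\gamma_k$, this distance would exceed $\sqrt k\gamma_k$. This completes the induction.

The failure probabilities sum to at most $2e^{-u}$. At the end, every coordinate has clearance at least $\Gamma_1$, and $\Gamma_1\ge\gamma$ by (2).

*Support.* Write $k=k_*$, and let $J_0=\{j:|\bar z_j|>c_j\}\subseteq R$. The score of $J_0$ is at most $q_0=\omega_k$. Put $q_1=\sqrt k\gamma/2-\omega_k$.

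Suppose $J$ has score below $q_1$. Then (1) gives $\operatorname{dist}_k(\mathcal C(J))<\sqrt k\gamma$. On each coordinate of $J\triangle J_0$, every point of $\mathcal C(J)$ differs from $\bar z$ by at least the clearance. Therefore
$$
|J\triangle J_0|<k,\quad\text{and the clearances on }J\triangle J_0\text{ have Euclidean norm at most }\sqrt k\gamma. \tag{3}
$$

If step 3 uses the exponential mechanism, Proposition 1 and (2) show that the selected score is below $q_1$ with probability at least $1-e^{-u}$.

If it uses GapSelect, then (3) shows that at most $N$ candidates score below $q_1$, so $Q^\circ\ge q_1$. Put $x=n\varepsilon/(32B_k)$. The weight of $J_0$ is at least $\frac12e^{x(Q^\circ-q_0)}$. The symbol $\perp$ and all candidates of score at least $q_1$ together weigh at most $(2N/\delta)e^{x(Q^\circ-q_1)}$. By (2), the failure probability is at most $(4N/\delta)e^{-x(q_1-q_0)}\le e^{-u}$.

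We may thus assume (3), and in particular $|J|\le2m$. For $j\in R\setminus J$, the excess $|\bar z_j|-h$ is at most $6\gamma$, plus the clearance if $j\in J_0$. Hence
$$\|\mathcal T_{A,h}(\bar z)_{F^c}\|\le7\sqrt m\,\gamma .$$

*Values.* Applying (1) to $\mathcal C=\{0\}$ gives $\|\bar z\|_{(m)}\le2(B_m+\omega_m)$. Since $|F|\le3m$, it follows that $\|\bar z_F\|\le\varrho-1$.

The ball of radius $e^{-u}$ around $\bar z_F$ therefore has base measure at least $(e^u\varrho)^{-3m}$. This is at least $e^{-Cmu}$, because $n\ge n_0$ implies $\varrho\le Cu$. Scores on this ball are at most $e^{-u}+\omega_m$. By Proposition 1 and (1), with probability at least $1-e^{-u}$,
$$
\|\hat y-\bar z_F\|\le\sqrt3\,\|\hat y-\bar z_F\|_{(m)}\le C\Big(e^{-u}+\omega_m+\frac{B_mmu}{n\varepsilon}\Big)\le C\sqrt m\,\gamma .
$$
The map $\mathcal T_{A,h}$ is 1-Lipschitz in each coordinate, so the total error is at most $C\sqrt m\gamma\le\xi$. The failure probabilities add up to at most $7e^{-u}$.

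*FastRelease.* With probability at least $1-e^{-u}$, all noise values have magnitude at most $\sigma_0\sqrt{2(\log(4m)+u)}$ in the first case, and at most the erasure level in the second. In both cases the zero entries of $w$ remain zero. Each of the at most $2m$ other entries has error at most its noise plus the erasure level. The total error is at most $C\sqrt u\,\Pi_{\rm fast}/(n\varepsilon)\le\xi$. ∎

The next lemma separates the cost of estimating coordinates from the cost of discovering them. Define
$$
\rho_\ell^2=\mathbb E\|\hat\theta_\ell-\theta\|^2,\qquad \phi_n=\tau_n\sum_{j\in S}|\theta_j|\,\mathbf 1\{|\theta_j|\le12\tau_n/\lambda\}.
$$

**Lemma 4 (Estimation Error).** Under Assumptions 1 and 2,
$$
\rho_{\ell+1}^2\le\Big(1-\frac\mu2\Big)\rho_\ell^2+C\Big(\frac s{n_\ell}+\phi_{n_\ell}+u_\ell^4\beta^{-2\ell}\Big). \tag{4}
$$
Consequently,
$$
\rho_\ell^2\le C\big(sD/n_\ell+u_\ell^4\beta^{-2\ell}\big). \tag{5}
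$$

*Proof.* Condition on the past. Write $\Delta=\theta-\hat\theta_\ell$, $\Sigma=\mathbb Ex_ix_i^\top$, $\bar g=B\bar z$ and $g=\mathbb E\bar g$. The assumptions give
$$\Delta^\top\Sigma\Delta\ge\lambda\|\Delta\|^2,\qquad\|\Sigma\Delta\|_{(3m)}\le\kappa^2\|\Delta\| .$$

*Error terms.* Since $\|\Delta\|\le2$, the residual $\zeta_i=y_i-\langle x_i,\hat\theta_\ell\rangle$ satisfies $\mathbb Ee^{\zeta_i^2/(9\kappa^2)}\le2$. Integrating its tail gives $\mathbb E(|\zeta_i|-B)_+^2\le18\kappa^2e^{-u}$. By Cauchy–Schwarz, $\|g-\Sigma\Delta\|_{(3m)}^2\le Ce^{-u}$.

Let $\nu=\|\bar g-g\|_\infty$ and $\nu_+=\nu\mathbf 1\{\nu>\tau_n\}$. Sub-Gaussian concentration gives $\mathbb P(\nu>x)\le2de^{-cnx^2}$. For $C_\tau$ large enough, this yields $\mathbb P(\nu_+>x)\le2e^{-cnx^2/2}$ for all $x>0$. Hence $\mathbb E\nu_+^2\le C/n$.

Let $G$ index the $m$ entries of $g$ of largest magnitude, and put
$$Y=\|(\bar g-g)_{A\cup S\cup G}\|+\sqrt m\,\nu_++\|g-\Sigma\Delta\|_{(3m)}+B\xi .$$
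The set $A\cup S\cup G$ is fixed given the past. Using $e^{-u}\le\beta^{-2\ell}$ and $n_0/n\le\beta^{-\ell}$, we obtain
$$\mathbb EY^2\le C(s/n+u^4\beta^{-2\ell}).$$

*The gradient step.* On the event of Lemma 3, after multiplying by $B$, there is a threshold $h$ such that $w=\mathcal T_{A,h}(\bar g)$ satisfies
$$\|\hat w-w\|\le B\xi,\qquad 0\le h-|\bar g|_{(m+1)}-2\tau_n\le B\xi/\sqrt m .$$
The vector $w$ has at most $m$ nonzero entries outside $A$. If $\nu\le\tau_n$, they all lie in $G$, because $|\bar g_j|>h$ then forces $|g_j|>|g|_{(m+1)}$. So, whatever the value of $\nu$, the set $F'=A\cup S\cup\operatorname{supp}w$ has size at most $3m$ and satisfies
$$\|(\bar g-\Sigma\Delta)_{F'}\|\le Y-B\xi .$$
Since $|w_j|\le|\bar g_j|$ for all $j$, it follows that
$$\|\hat w\|\le\kappa^2\|\Delta\|+Y. \tag{6}$$
Also, $|g|_{(m+1)}\le\|g\|_{(m)}/\sqrt m$ gives $h\le3\tau_n+(\kappa^2\|\Delta\|+Y)/\sqrt m$.

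The vector $\Delta$ is supported on $A\cup S$ and equals $\theta$ outside $A$. The vectors $w$ and $\bar g$ agree on $A$ and differ by at most $h$ in every other entry. Hence
$$\langle\Delta,\hat w\rangle\ge\lambda\|\Delta\|^2-Y\|\Delta\|-h\|\theta_{S\setminus A}\|_1 .$$
We have $\|\theta_{S\setminus A}\|_1\le\sqrt s\|\Delta\|$ and $\kappa^2\sqrt{s/m}\le\lambda/4$. Splitting the coordinates at $|\theta_j|=12\tau_n/\lambda$ also gives $3\tau_n\|\theta_{S\setminus A}\|_1\le\frac\lambda4\|\Delta\|^2+3\phi_n$. Therefore
$$\langle\Delta,\hat w\rangle\ge\tfrac\lambda2\|\Delta\|^2-2Y\|\Delta\|-3\phi_n\ge\tfrac\lambda4\|\Delta\|^2-\tfrac4\lambda Y^2-3\phi_n .$$
Combining this with (6), and using $\alpha\lambda/2-2\alpha^2\kappa^4=\mu$, we get
$$\|\Delta-\alpha\hat w\|^2\le(1-\mu)\|\Delta\|^2+C(Y^2+\phi_n).$$

*Thresholding.* For any vector $v$, let $J$ be the set kept by $H_m$. Then
$$\|v_{S\setminus J}\|^2\le\frac s{m-s}\|v_{J\setminus S}\|^2\le\Big(\frac\mu8\Big)^2\|v-\theta\|^2 .$$
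Since $H_m(v)-\theta=(v-\theta)_{J\cup S}-v_{S\setminus J}$, we have $\|H_m(v)-\theta\|\le\beta\|v-\theta\|$. Projection onto the unit ball does not increase the error, and $\beta^2(1-\mu)\le1-\mu/2$. Outside the event of Lemma 3 the squared error is at most $4$. Taking expectations proves (4).

Finally, $\phi_n\le CsD/n$ and $\beta^2(1-\mu/2)<1$. Unrolling (4) therefore gives (5). ∎

### 5.2 Regret bounds under the Margin Condition

Let $\operatorname{gap}(\mathcal X)$ be the difference between the two largest values of $\langle X_a,\theta\rangle$.

**Assumption 3 (Margin Condition).** One of the following holds for all $h>0$.

- (a) *Plain form:* $\mathbb P(\operatorname{gap}\le h)\le C_0h$.
- (b) *Moment form:* $\mathbb E[(1+W_v)^3\mathbf 1\{\operatorname{gap}\le h\}]\le C_0h$ for all $3m$-sparse unit vectors $v$.

The pairwise margin condition of [Shu24] implies (a) by a union bound. Form (b) always implies (a). When $W_v$ is bounded, as in [Shu24], form (a) implies (b) with a larger constant.

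**Lemma 5 (Regret of One Round).** Let $\vartheta$ be $m$-sparse and put $\rho=\|\vartheta-\theta\|$. Under Assumption 1, the expected regret of playing $a(\vartheta)$ is at most $2\kappa\rho$. It is at most $C(u\rho^2+e^{-2u})$ for every $u\ge1$ under Assumption 3(a), and at most $32C_0\rho^2$ under Assumption 3(b).

*Proof.* Assume $\rho>0$ and put $v=(\theta-\vartheta)/\rho$. The loss is at most $2\rho W_v$, and a positive loss is at least the gap. So the expected loss is at most
$$2\rho\,\mathbb E[W_v\mathbf 1\{\operatorname{gap}\le2\rho W_v\}].$$
The first claim follows from $\mathbb EW_v^2\le\kappa^2$.

Under (a), split at $W_v=\kappa\sqrt{2u}$ and apply Cauchy–Schwarz to the upper part. This gives $8C_0\kappa^2u\rho^2+2\sqrt2\kappa\rho e^{-u}$, which implies the second claim.

Under (b), the event $2^j\le1+W_v<2^{j+1}$ contributes at most $2\rho\cdot2^{j+1}\cdot2^{-3j}\cdot C_0\rho\,2^{j+2}$. Summing over $j\ge0$ gives the third claim. ∎

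**Theorem 2 (Regret with the Margin Condition).** Suppose Assumptions 1 and 2 hold. For every $T\ge2$, Algorithm 1 satisfies
$$
R_T\le C\Big(s\log(dT)+\frac P\varepsilon\Big)\quad\text{under Assumption 3(b)},
$$
$$
R_T\le C\Big(s\log(dT)\log T+\frac P\varepsilon\Big)\quad\text{under Assumption 3(a)}.
$$
Here $P=\bar\Pi$ with SparseRelease and $P=\Pi_{\rm fast}$ with FastRelease.

*Proof.* Let $\bar\ell\le C\log T$ be the last episode that starts by time $T$. Put $p_\ell=n_\ell$ under (b), and $p_\ell=u_\ell n_\ell$ under (a). Since $\sum_\ell n_\ell e^{-2u_\ell}\le Cn_0$, Lemma 5 gives
$$R_T\le Cn_0+C\sum_{\ell\le\bar\ell}p_\ell\rho_\ell^2 .$$
We have $p_{\ell+j}\le2(1+j)\beta^jp_\ell$ and $\beta(1-\mu/2)<1$. Unrolling (4) and exchanging the sums therefore yields
$$
R_T\le Cn_0+C\sum_{\ell<\bar\ell}p_\ell\Big(\frac s{n_\ell}+\phi_{n_\ell}+u_\ell^4\beta^{-2\ell}\Big).
$$
The last term contributes at most $Cn_0\sum_{\ell\ge0}u_\ell^5\beta^{-\ell}\le Cn_0$, uniformly in $T$.

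For the middle term, the geometric growth of $n_\ell$ gives
$$
\sum_{\ell\ge0}n_\ell\phi_{n_\ell}\le C\sum_{j\in S}|\theta_j|\sum_{\ell:\ n_\ell\le CD/\theta_j^2}\sqrt{Dn_\ell}\le CsD .
$$
Under (b), the first two terms thus contribute at most $C(s\log T+sD)$. Under (a), they gain a factor of at most $u_{\bar\ell}\le C\log T$. Substituting the value of $n_0$ completes the proof. ∎

### 5.3 Regret bounds without the Margin Condition

Without a margin condition, regret is linear in the estimation error. Privacy still does not affect the coefficient of $\sqrt T$.

**Theorem 3 (Regret without the Margin Condition).** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$
R_T\le C\Big(\sqrt{sT\log d}+\frac P\varepsilon\log^3\Big(e+\frac P{\varepsilon sD}\Big)\Big).
$$
For $P=\bar\Pi$, the logarithmic factor is at most $C\log^3(e/\varepsilon)$.

*Proof.* If $T\le n_0$, then $R_T\le CT\le C(\sqrt{sDT}+P/\varepsilon)$. Otherwise $n_{\bar\ell}\le CT$, and Lemma 5 together with (5) gives
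$$
R_T\le C\sum_{\ell\le\bar\ell}\big(\sqrt{sDn_\ell}+n_0u_\ell^2\big)\le C\sqrt{sDT}+Cn_0\log^3(eT/n_0).
$$
Put $x=n_0/(sD)\ge1$. Then
$$\log^3(eT/n_0)\le C\log^3(ex)+C\sqrt{T/(n_0x)},\qquad n_0\sqrt{T/(n_0x)}=\sqrt{sDT}.$$
Since $sD\log^3(ex)\le Cn_0$, we also have $n_0\log^3(ex)\le CsD+C(P/\varepsilon)\log^3(ex)$. Using $sD\le\sqrt{sDT}$ gives the bound. The last statement follows from $\bar\Pi\le2sD$. ∎

## 6 Lower Bounds

All constants in this section are absolute. We use two arms $a\in\{\pm1\}$, with contexts $ax_t$ and rewards $ay_t$, where
$$x_t\sim\mathrm{Unif}[-1,1]^d,\qquad y_t=\langle x_t,\theta\rangle+\eta_t,\qquad\eta_t\sim\mathcal N(0,1).$$
Assumptions 1 and 2 hold with $\kappa=2$ and $\lambda=1/3$.

The projection of $\sqrt3x_t$ onto any plane is isotropic and log-concave, so its density at $y$ is at most $Ce^{-c\|y\|}$ [KLT09]. Taking a plane that contains $\theta$ and $v$ shows that Assumption 3(b) holds with $C_0=C/\|\theta\|$.

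**Theorem 4 (Lower Bound on Regret under JDP).** There are absolute constants $c,r_0,d_0>0$ with the following property. Let $s\ge2$, $d\ge\max\{s^2,d_0\}$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/2$. For every $(\varepsilon,\delta)$-JDP algorithm:

1. Some $s$-sparse $\theta$ with $r_0\le\|\theta\|\le1$ gives $R_T\ge c\min\{T,\ s\log(dT)+\Pi/\varepsilon\}$.
2. Some $s$-sparse $\theta$ with $\|\theta\|\le1$ gives $R_T\ge c\min\{T,\ \sqrt{sT\log d}+\Pi/\varepsilon\}$.

The instances in part 1 satisfy both forms of the margin condition with an absolute constant.

We prove three lemmas and then combine them. For $n\le T$, put $V=\frac1n\sum_{t\le n}a_tx_t$. We have $\mathbb E\langle x,v\rangle^2=\|v\|^2/3$ and $\mathbb E\langle x,v\rangle^4\le3(\mathbb E\langle x,v\rangle^2)^2$. Hölder's inequality then gives $\mathbb E|\langle x,\theta\rangle|\ge\|\theta\|/3$, so
$$
R_T\ge R_n\ge n\big(\|\theta\|/3-\mathbb E\langle V,\theta\rangle\big). \tag{7}
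$$

Let $\mathbf X$ be the $n\times s$ matrix formed by $s$ given coordinates of $x_1,\dots,x_n$. The restriction of $V$ to these coordinates has norm at most $\|\mathbf X\|_{\rm op}/\sqrt n$. For $n\ge s$, the operator norm bound for matrices with independent centered bounded entries [Ver18, Theorem 4.4.5] gives
$$\mathbb E\|\mathbf X\|_{\rm op}^4\le Cn^2. \tag{8}$$

Finally, let $\pi_r$ be the law of $\theta=\frac r{\sqrt s}\sum_{i\le s}e_{J_i}$, where $J_1,\dots,J_s$ are distinct uniformly random coordinates.

The first lemma uses standard arguments; compare [GZ13, LS25].

**Lemma 6 (Statistical Cost).** The following hold for every algorithm.

1. If $nr^2\le c_1sD$, the Bayes regret under $\pi_r$ is at least $nr/6$.
2. Some $s$-sparse $\theta$ with $\frac12\le\|\theta\|\le1$ has $R_T\ge cs\log(1+T/s)$.

*Proof.* Let $\mathcal F_t$ be generated by the records before time $t$ and the algorithm's coins. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal F_t$.

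For part 1,
$$\big(\mathbb E\,a_t\langle x_t,\theta\rangle\big)^2\le\mathbb E\|\mathbb E[\theta\mid\mathcal F_t]\|^2=r^2\,\mathbb P(J_1\in\operatorname{supp}\theta').$$
Given $J_2,\dots,J_s$, the mutual information between $J_1$ and the data is at most $nr^2/(6s)$. Indeed, this bounds the relative entropy to the model with coordinate $J_1$ removed. Fano's inequality for lists of size $s$ gives
$$\mathbb P(J_1\in\operatorname{supp}\theta')\le\frac{nr^2/(6s)+\log2}{\log((d-s+1)/s)}\le\frac1{36}$$
for small $c_1$ and large $d_0$. Now apply (7).

For part 2, take $\theta=(\frac12,\vartheta,0,\dots,0)$ with $\vartheta\in\mathbb R^{s-1}$. Let the entries of $\vartheta$ be independent with density $b^{-1}\cos^2(\pi\vartheta_j/(2b))$ on $[-b,b]$, where $b=1/(10\sqrt s)$. The van Trees inequality [GL95] bounds the Bayes squared error of each entry below by $(t/3+\pi^2/b^2)^{-1}$. Thus $\mathbb E\|\vartheta-\vartheta'\|^2\ge cs/(t+s)$.

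Let $p$ and $p'$ be the inner products of $(x_{t,2},\dots,x_{t,s})$ with $\vartheta$ and $\vartheta'$. The arm $a_t$ has the same expected loss for $\theta$ and for $\theta'$. When $x_{t,1}/2+p$ and $x_{t,1}/2+p'$ have opposite signs, the two losses sum to at least twice the smaller magnitude. Integrating over $x_{t,1}$ shows that the expected loss is at least
$$\tfrac14\,\mathbb E\big[(p-p')^2\mathbf 1\{|p|,|p'|\le\tfrac12\}\big].$$
Given $\vartheta$ and $\vartheta'$, Chebyshev's inequality shows that the indicator vanishes with probability at most $2/75$. By Cauchy–Schwarz and the fourth moment bound, the display is at least $\frac1{24}\mathbb E\|\vartheta-\vartheta'\|^2$. Summing over $t$ proves the claim. ∎

The next lemma is a tracing argument in the style of [BUV14, CWZ21], applied to the arms.

**Lemma 7 (Cost of the Values).** Under the hypotheses of Theorem 4, suppose $s\le n\le\min\{T,c_2s/\varepsilon\}$. Then some $s$-sparse $\theta$ with $\frac1{36}\le\|\theta\|\le1$ has $R_n\ge n/18$.

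*Proof.* Let $\mathsf p,\mathsf q$ be the laws of $a_{-t}$ on two streams that differ in record $t$. Where $\mathsf p\ge\mathsf q$, we have $\mathsf p-\mathsf q\le(e^\varepsilon-1)\mathsf q+(\mathsf p-e^\varepsilon\mathsf q)_+$. Using this and the symmetric bound,
$$\sum\frac{(\mathsf p-\mathsf q)^2}{\mathsf p+\mathsf q}\le4(e^\varepsilon-1)^2+4\delta\le16\varepsilon^2 .$$
By Cauchy–Schwarz, every function $f$ of $a_{-t}$ satisfies
$$
|\mathbb E_{\mathsf p}f-\mathbb E_{\mathsf q}f|\le4\varepsilon\big(\mathbb E_{\mathsf p}f^2+\mathbb E_{\mathsf q}f^2\big)^{1/2}. \tag{9}
$$

Draw $\theta_1,\dots,\theta_s$ independently and uniformly from $[-s^{-1/2},s^{-1/2}]$, and set the other coordinates to zero. Let $\Omega$ be the diagonal matrix with entries $(1/s-\theta_j^2)/2$ for $j\le s$ and zero otherwise.

Differentiating the Gaussian likelihood gives $\partial_j\mathbb E_\theta V_j=\mathbb E_\theta[V_j\sum_t\eta_tx_{t,j}]$. Integration by parts over the prior then yields
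$$
\mathbb E\langle V,\theta\rangle=\sum_t\mathbb E[\eta_t\langle\Omega x_t,V\rangle]=\sum_t\mathbb E[\eta_tf_t],\qquad f_t=\langle\Omega x_t,V-a_tx_t/n\rangle .
$$
The second equality holds because $\eta_t$ is independent of $(\theta,x_t,a_t)$.

Let $f'_t$ be the same quantity in a run where $\eta_t$ is replaced by an independent copy. Then $f'_t$ has the law of $f_t$ and is independent of $\eta_t$. Given $\theta$ and both streams, $f_t$ is a function of $a_{-t}$, so (9) applies. Another application of Cauchy–Schwarz gives
$$\mathbb E[\eta_tf_t]=\mathbb E[\eta_t(f_t-f'_t)]\le C\varepsilon(\mathbb Ef_t^2)^{1/2}.$$

Since $\|\Omega\|_{\rm op}\le1/(2s)$, bound (8) gives
$$\sum_t\mathbb Ef_t^2\le\frac{\mathbb E\|\mathbf X\|_{\rm op}^4}{2ns^2}+\frac1{2n}\le\frac{Cn}{s^2}.$$
Hence $\mathbb E\langle V,\theta\rangle\le Cn\varepsilon/s\le1/18$ for small $c_2$.

As $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|^2=1/3$, inequality (7) gives some $\theta$ with $R_n\ge n/18$. Its norm is at least $1/36$, because $R_n\le2n\|\theta\|$. ∎

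The last lemma removes $k$ coordinates from the support. JDP says nothing about the arms of the users whose rewards change as a result, so we must show that those arms matter little.

**Lemma 8 (Cost of the Support).** Under the hypotheses of Theorem 4, suppose $1\le k\le s$, $L\ge C_3$ and
$$C_3sD\le n\le\min\Big\{T,\ \frac{c_3}\varepsilon\sqrt{\frac sk}\,\min\{kD,L\}\Big\}.$$
Then the Bayes regret under $\pi_{r_0}$ is at least $nr_0/6$.

*Proof.* Write $r=r_0$, and suppose the claim fails.

*Low regret reveals coordinates.* The variables $Y_i=\sqrt sV_{J_i}$ are exchangeable. By (7) and (8), $\mathbb EY_1>1/6$ and $\mathbb EY_1^2\le C$. Cauchy–Schwarz gives $\mathbb P(Y_1\ge1/12)\ge8p$ for an absolute constant $p>0$ that does not depend on $r$. Therefore
$$
\mathbb P\big(\#\{i\le k:Y_i\ge1/12\}\ge4pk\big)\ge4p. \tag{10}
$$

*A coupled null stream.* Let $v=\frac r{\sqrt s}\sum_{i\le k}e_{J_i}$, so that $\|v\|=r\sqrt{k/s}$. Given $(J_i)$ and the contexts, couple each $y_t$ maximally with $y_t^0\sim\mathcal N(\langle x_t,\theta-v\rangle,1)$, independently over $t$. Let $I=\{t\le n:y_t\ne y_t^0\}$. The conditional probability that $t\in I$ is at most $|\langle x_t,v\rangle|$, so $\mathbb E|I|\le n\|v\|$.

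Put $M=\lceil(73/p)^2s\rceil$ and
$$
U=\sup_w\frac1n\sum_{t\in I}|\langle x_t,w\rangle|,\qquad U'=\sup_{w'}\frac1n\sum_{t\le n}|\langle x_t,w'\rangle| .
$$
Here $w$ ranges over unit vectors supported on $\{J_1,\dots,J_k\}$, and $w'$ ranges over all $M$-sparse unit vectors.

For i.i.d. vectors $\xi_t$ and independent uniform signs $\sigma_t$, symmetrization and contraction [LT91] give
$$\mathbb E\sup_w\frac1n\sum_t|\langle\xi_t,w\rangle|\le\sup_w\mathbb E|\langle\xi_1,w\rangle|+2\,\mathbb E\sup_w\Big\langle\frac1n\sum_t\sigma_t\xi_t,w\Big\rangle .$$
Apply this, given $(J_i)$, to $\xi_t=\mathbf 1\{t\in I\}x_t$ and to $\xi_t=x_t$. For large $C_3$ we obtain
$$
\mathbb EU\le\|v\|+2\sqrt{k\|v\|/n}\le3\sqrt{rk/s},\qquad \mathbb EU'\le1+2\sqrt{2M\log(2d)/n}\le2 .
$$
By Markov's inequality, the event
$$\mathcal G=\big\{|I|\le n\|v\|/p,\ \ U\le3\sqrt{rk/s}/p,\ \ U'\le2/p\big\}$$
has probability at least $1-3p$. It depends only on $(J_i)$ and the two streams.

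*Discarding the changed users.* Let $\tilde V=\frac1n\sum_{t\le n,\,t\notin I}a_tx_t$. On $\mathcal G$, every sequence of arms satisfies
$$\sum_{i\le k}s(V_{J_i}-\tilde V_{J_i})^2\le sU^2\le9rk/p^2 .$$
Fix $r_0=p^3/(9\cdot36^2)$. Then at most $pk$ indices $i\le k$ have $\sqrt s|V_{J_i}-\tilde V_{J_i}|>1/36$.

Let $E$ be the event that at least $3pk$ indices $i\le k$ have $\sqrt s\tilde V_{J_i}\ge1/18$. By (10), the run on the real stream has $\mathbb P(E\cap\mathcal G)\ge p$.

*The null run.* In the run on the null stream, let $H=\{j:\sqrt sV_j\ge1/36\}$. On $E\cap\mathcal G$, at least $2pk$ of $J_1,\dots,J_k$ lie in $H$. Also $|H|<M$ on $\mathcal G$, because $\|V\|_{(M)}\le U'\le2/p$.

Given $J_{k+1},\dots,J_s$, the null run is independent of $J_1,\dots,J_k$. So the null probability of $E\cap\mathcal G$ is at most
$$2^k\Big(\frac M{d-s}\Big)^{2pk}\le d^{-pk/2},$$
where we used $s\le\sqrt d$ and took $d_0$ large.

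*Privacy.* Given $(J_i)$ and both streams, $E$ depends only on the arms outside $I$. We may therefore apply JDP once for each record in $I$. The additive terms sum to at most $e^{\varepsilon|I|}\delta/\varepsilon$, and $\delta/\varepsilon\le e^{-L/2}$. Averaging over $\mathcal G$ gives
$$
p\le e^{\varepsilon n\|v\|/p}\big(d^{-pk/2}+e^{-L/2}\big)\le2\exp\Big(\Big(\frac{c_3}p-\frac p2\Big)\min\{kD,L\}\Big).
$$
With $c_3=p^2/4$, this is false once $C_3$ and $d_0$ are large. ∎

*Proof of Theorem 4.* Lemma 6(1) with $r=1$ and $n=\min\{T,\lfloor c_1sD\rfloor\}$ gives regret at least $c\min\{T,sD\}$. Together with Lemma 6(2), this yields $c\min\{T,s\log(dT)\}$. Taking instead $n=T$ and $r^2=\min\{1,c_1sD/T\}$ gives $c\min\{T,\sqrt{sDT}\}$.

Lemma 7, with the largest admissible $n$, gives $c\min\{T,s/\varepsilon\}$. If no $n$ is admissible, this bound already follows from $c\min\{T,sD\}$.

If $L<C_3$, then $\Pi\le Cs$, and the privacy term is established. Otherwise take $k=\min\{s,\max\{1,\lfloor L/D\rfloor\}\}$, for which
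$$\sqrt{s/k}\,\min\{kD,L\}\ge(\Pi-s)/2 .$$
Lemma 8, with the largest admissible $n$, gives $c\min\{T,(\Pi-s)/\varepsilon\}$. If no $n$ is admissible, this bound again follows from $c\min\{T,sD\}$.

All instances used have $\|\theta\|\ge r_0$, except those for the term $\sqrt{sDT}$. Taking the largest of the relevant bounds proves both parts. ∎
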